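# Feedback Optimization Without a Clock for Stable Linear Systems: Solvability and Performance Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for feedback optimization usually require the controller to know how fast it runs relative to the plant. We determine when this knowledge is needed. The plant is stable and linear, inputs lie in a compact convex set, and the cost is a smooth strongly convex function of the input plus a smooth convex function of the output. The controller is any deterministic function of past output samples. It is not told the sampling intervals or delays, which vary arbitrarily below given bounds. First, we prove that some controller reaches the optimal steady state, for every such timing and every convergent disturbance, if and only if one memoryless controller does. That controller runs projected gradient descent to completion with the latest sample held fixed. Then, for bounded delays, we prove a dichotomy. Either this controller is input-to-state stable uniformly over all timings, or the best time constant in a fixed input-to-state bound grows like the reciprocal of the minimum sampling interval. Next, for unbounded delays, we characterize solvability by a decreasing sequence of sets. Finally, for unbounded delays, one input, and a quadratic cost, we compute the least asymptotic input error that controllers can guarantee.

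## I. Introduction

Feedback optimization steers a plant to an optimal steady state by feeding measured outputs to an optimization algorithm [2]. Stability is usually obtained by making the algorithm slow compared with the plant [3]–[5]. This requires a lower bound on how far the plant evolves between updates, and it makes the loop sluggish when the bound is pessimistic.

Chuy, Hale, and Sanfelice [1] model feedback optimization as a hybrid system. Their sampling intervals vary in a range $[\tau_{\min},\tau_{\max}]$, several gradient steps are taken on each sample, and the timers may run at the wrong rate. With each sample approximated by its steady-state value, they prove convergence to a ball around the optimum. They also prove robustness to small timer and model errors over bounded horizons.

This raises the question of how much a feedback optimizer needs to know about time at all. We answer it for true output samples and for all deterministic controllers, including nonlinear and adaptive ones that know the plant exactly. The answer comes from the inner loop of [1]. If the sample $y$ is held fixed, then the gradient iterates converge to a point $\beta(y)$. We call $u=\beta(y)$ the *frozen-sample controller*.

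For stable linear plants and the convex problems of Section II, our contributions are as follows.

- If the intervals have no lower bound, then some controller converges for all timings and all convergent disturbances if and only if the frozen-sample controller does (Theorem 1).
- For bounded delays and fixed $\tau_{\max}$, the best time constant in an input-to-state bound of fixed shape stays bounded as $\tau_{\min}\to0$ if this condition holds. Otherwise it is of order $1/\tau_{\min}$ (Theorem 2).
- For unbounded delays, the condition holds if and only if an explicit sequence of sets shrinks to a point for every disturbance (Theorem 3). For one input and a quadratic cost, this says that an impulse response has $L^1$ norm below one (Corollary 2).
- In that last setting, we compute the least asymptotic input error over all controllers. Regularization is optimal in one parameter range and hysteresis in the other (Theorem 4).

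Earlier work on removing timescale separation gives sufficient conditions for particular controllers. The closest is by Bianchi and Dörfler [6], [7], who show that gradient flows converge at every constant gain under dominance or monotonicity conditions. Their plants may be nonlinear, and the map $\beta$ appears in the small-gain condition of [7]. They propose regularizing the cost when their conditions fail, and both papers ask for new controllers designed to avoid timescale separation. The designs in [8], [9] avoid it with an observer or internal model, which runs on the plant's own time axis. Our results determine what any sampled controller can do when that time axis is unavailable. The lower bounds use timing that varies along a run, so they do not cover an unknown but constant sampling period. Exact limits on clock offsets are known for linear control of unstable scalar plants [10].

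The proofs draw on three older ideas. A plant that has settled cannot be told from one that has had no time to move, much as a crashed process cannot be told from a slow one in [11]. Nested sets and spectral tests are standard for a *given* asynchronous iteration [12]–[14]. The splicing of trajectories in the Appendix follows the use of pseudo-orbits in [15].

Section II gives background, and Section III states the problems and the model. Section IV derives properties shared by all controllers. Section V proves the main results, and Section VI applies them to the example of [1].

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\Pi_S$ for projection onto a closed convex set $S$, and $\mathrm{sat}_a:=\Pi_{[-a,a]}$. The spectral radius of a matrix $G$ is $\mathrm{spr}(G)$, and $|G|$ is its entrywise absolute value.

### B. Feedback Optimization Background and Setup

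Consider the plant
$$\dot x=Ax+Bu,\qquad y=\Psi x+d, \tag{1}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $d$ is unknown. The input lies in a non-empty compact convex set $\mathcal U\subset\mathbb R^m$. The following assumptions hold throughout.

**Assumption 1.** $A$ is Hurwitz. We fix $M\ge1$ and $\rho>0$ with $\|e^{At}\|\le Me^{-\rho t}$ for $t\ge0$.

**Assumption 2.** The cost is $f(u)+g(y)$, where $f$ is $\mu$-strongly convex and $g$ is convex. Their gradients are Lipschitz with constants $L_f$ and $L_g$.

The *quadratic cost* of [1] has $f(u)=\frac12u^\top Q_uu$ and $g(y)=\frac12(y-\hat y)^\top Q_y(y-\hat y)$, with $Q_u,Q_y\succ0$.

Let $X:=-A^{-1}B$ and $H:=\Psi X$. The optimal input and the frozen-sample controller are
$$\tilde u(d):=\arg\min_{u\in\mathcal U}\ f(u)+g(Hu+d),\qquad \beta(y):=\arg\min_{u\in\mathcal U}\ f(u)+\nabla g(y)^\top Hu,$$
and the optimal state is $\tilde x(d):=X\tilde u(d)$. By strong convexity, $\tilde u$ and $\beta$ are Lipschitz. Let $L_\beta$ be a Lipschitz constant of $\beta$. Comparing first-order conditions gives
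$$u=\tilde u(d)\iff u=\beta(Hu+d). \tag{2}$$
For fixed $y$ and $\gamma\in(0,2/L_f)$, the iteration
$$z^+=\Pi_{\mathcal U}\big[z-\gamma(\nabla f(z)+H^\top\nabla g(y))\big] \tag{3}$$
contracts to $\beta(y)$ at a rate independent of $y$. It is the iteration that [1] performs between samples.

For a non-empty compact $S\subset\mathcal U$, let
$$\mathcal R(S):=\mathrm{cl}\Big\{\int_0^\infty e^{At}Bw(t)\,dt:\ w\text{ measurable with values in }S\Big\}.$$
This set is compact, contains $XS$, and is forward invariant under inputs in $S$. Write $\mathcal R:=\mathcal R(\mathcal U)$. Let $R,b,V>0$ be upper bounds on the diameter of $\mathcal R$, the diameter of $B\mathcal U$, and $\|Ax+Bu\|$ on $\mathcal R\times\mathcal U$, respectively. For $t\ge t'$, any two trajectories satisfy
$$\|x(t)-x'(t)\|\le Me^{-\rho(t-t')}\|x(t')-x'(t')\|+M\int_{t'}^te^{-\rho(t-s)}\|B(u(s)-u'(s))\|\,ds. \tag{4}$$
The right side tends to zero if $\|B(u-u')\|$ is the sum of an integrable function and a bounded function that tends to zero.

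## III. A Model of Feedback Optimization Without a Clock

We address three problems.

**Problem 1.** Characterize the plants and costs for which some controller converges with no lower bound on the sampling intervals.

**Problem 2.** Determine how the best speed of convergence depends on such a lower bound.

**Problem 3.** When exact convergence is impossible, find the best achievable accuracy.

### A. Timings

The input is updated at *ticks* $0=t_0<t_1<\cdots$, which play the role of the input jumps in [1]. Tick $k$ uses a sample taken at a time $s_k\in[0,t_k]$. We require $s_k\to\infty$, which also excludes Zeno behavior.

Fix $\tau_{\max}\in(0,\infty)$ and a delay bound $\Delta\in[0,\infty]$. For $\tau_{\min}\in[0,\tau_{\max}]$, the class $\mathcal T(\tau_{\min})$ consists of the timings with
$$\tau_{\min}\le t_{k+1}-t_k\le\tau_{\max},\qquad t_k-s_k\le\Delta .$$
The case $\Delta=0$ is ordinary aperiodic sampling, and $\Delta=\infty$ is total asynchrony [13]. Delayed samples may be repeated or arrive out of order. The latency of one interval in [1] is covered by $\Delta\ge\tau_{\max}$.

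### B. Controllers and Runs

A *controller* is any map $\mathcal K$ from finite sequences in $\mathbb R^p$ to $\mathcal U$. It may depend on the plant, the cost, and the timing bounds, and it can count ticks. It does not observe $t_k$ or $s_k$.

A *run* consists of a timing, a state $x(0)\in\mathcal R$, and a sequence $(d_k)$, together with the *readings* and inputs
$$y_k=\Psi x(s_k)+d_k,\qquad u(t)=u_k:=\mathcal K(y_0,\dots,y_k)\quad\text{for }t\in[t_k,t_{k+1}).$$
Here $d_k$ includes both the disturbance and any measurement error. An initial state outside $\mathcal R$ only adds a decaying term to $x$, whose effect on the readings can be included in $d_k$.

**Remark 1.** The model also describes a controller with an exact clock of period one, acting on a plant $\dot x=\varsigma(t)(Ax+Bu)$ of unknown speed $\varsigma(t)\in[\tau_{\min},\tau_{\max}]$. To see this, measure time by $\int\varsigma$. A positive $\tau_{\min}$ is thus the information on which timescale separation relies.

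### C. Performance Requirements

**Definition 1.** A controller *converges* on a class of timings if $x(t)\to\tilde x(d)$ in every run in that class with $d_k\to d$, for every $d\in\mathbb R^p$. The problem is *solvable without a clock* if some controller converges on $\mathcal T(0)$.

**Definition 2.** A *profile* $(\sigma,\chi,D)$ consists of a number $D>0$ and two functions $\sigma,\chi:[0,\infty)\to[0,\infty)$. The function $\sigma$ is non-increasing and tends to zero at infinity. The function $\chi$ is non-decreasing and tends to zero at zero.

A controller has *time constant* $T>0$ for this profile on a class of timings if every run in the class has the following property. Whenever $\|d\|\le D$ and $\|d_k-d\|\le\nu$ for all $k\ge k_0$,
$$\|x(t)-\tilde x(d)\|\le\sigma\Big(\frac{t-t_{k_0}}{T}\Big)+\chi(\nu)\qquad\text{for all }t\ge t_{k_0}. \tag{5}$$

The bound (5) is an input-to-state estimate for the recovery from a change in the disturbance.

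## IV. Properties of Controllers Without a Clock

The inputs depend only on the readings. We may therefore prescribe the readings and the timing freely, and obtain a run by *defining* $d_k:=y_k-\Psi x(s_k)$. The work in each construction below is to keep $d_k$ nearly constant.

### A. Response to a Repeated Reading

**Lemma 1.** Let $\bar u\in\mathcal U$, $y\in\mathbb R^p$, and $d=y-H\bar u$. With $c_0:=\|A\|+L_\beta\|B\|\|\Psi\|$,
$$\|B(\bar u-\beta(y))\|\le c_0\|X\bar u-\tilde x(d)\|.$$

*Proof.* We have $B(\bar u-\tilde u(d))=-A(X\bar u-\tilde x(d))$. By (2),
$$\|\tilde u(d)-\beta(y)\|=\|\beta(H\tilde u(d)+d)-\beta(H\bar u+d)\|\le L_\beta\|\Psi\|\|X\bar u-\tilde x(d)\|.$$
The triangle inequality gives the claim. ∎

**Lemma 2.** Give any controller a sequence of readings with $y_k=y$ for all large $k$, and let $\bar u$ be a limit point of its inputs. Then these readings occur in a run in $\mathcal T(0)$ with zero delay, $x(t)\to X\bar u$, and $d_k\to y-H\bar u$. In particular, if the controller converges on $\mathcal T(0)$, then $Bu_k\to B\beta(y)$.

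*Proof.* Take a subsequence of inputs that tends to $\bar u$. Hold each of its members for time $\tau_{\max}$, and hold every other $u_k$ for time $2^{-k}\tau_{\max}$. Set $s_k=t_k$. Then $u(t)\to\bar u$ outside a set of finite measure, so (4) gives $x(t)\to X\bar u$. Hence $d_k\to d:=y-H\bar u$.

If the controller converges, then $X\bar u=\tilde x(d)$, and Lemma 1 gives $B\bar u=B\beta(y)$. This holds for every limit point, and $\mathcal U$ is compact. ∎

### B. Expansion of a Run

Lemma 2 lets us make a controller imitate $\beta$. Take a run of $\beta$, marked with a superscript $\circ$, and another controller $\mathcal K$. The *expanded run* of $\mathcal K$ starts at $x^\circ(0)$ and replaces tick $k$ by a burst of $N_k$ ticks at the times
$$t_k^\circ+i\,\omega_k/N_k,\qquad 0\le i<N_k,$$
where $0<\omega_k\le t_{k+1}^\circ-t_k^\circ$. Each tick in the burst has reading $y_k^\circ$ and delay $t_k^\circ-s_k^\circ$. The interval following each of these ticks has length in $[\omega_k/N_k,\tau_{\max}]$.

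Suppose the last input $u$ of burst $k$ satisfies $\|B(u-\beta(y_k^\circ))\|\le\eta_k$. Then
$$\|B(u(t)-u^\circ(t))\|\le\begin{cases}b,&t_k^\circ\le t<t_k^\circ+\omega_k,\\ \eta_k,&t_k^\circ+\omega_k\le t<t_{k+1}^\circ.\end{cases} \tag{6}$$
The sample times in the burst are within $\omega_k$ of $s_k^\circ$. Each disturbance value $d'$ in the burst therefore satisfies
$$\|d'-d_k^\circ\|\le\|\Psi\|\big(\|x(s_k^\circ)-x^\circ(s_k^\circ)\|+V\omega_k\big). \tag{7}$$

## V. Convergence Analysis

### A. Solvability

Our first main result solves Problem 1.

**Theorem 1 (Reduction to One Controller).** Let Assumptions 1 and 2 hold, and fix $\tau_{\max}\in(0,\infty)$ and $\Delta\in[0,\infty]$. The problem is solvable without a clock if and only if the controller $u_k=\beta(y_k)$ converges on $\mathcal T(0)$.

*Proof.* Sufficiency is immediate. For necessity, let $\mathcal K$ converge on $\mathcal T(0)$, and take a run of $\beta$ in $\mathcal T(0)$ with $d_k^\circ\to d$.

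Lemma 2 applies after any finite history. We can thus choose $N_0,N_1,\dots$ in turn so that burst $k$ ends with $\eta_k=2^{-k}$. Choose $\omega_k\le2^{-k}$. The expanded run lies in $\mathcal T(0)$, and (4) and (6) give $x-x^\circ\to0$. By (7), its disturbances tend to $d$. Since $\mathcal K$ converges, $x\to\tilde x(d)$, and hence $x^\circ\to\tilde x(d)$. ∎

Thus the gradient method of [1], given enough iterations, succeeds whenever any controller does.

**Corollary 1.** Suppose the problem is solvable without a clock. Let $u_k$ be obtained from $u_{k-1}$ by $\ell_k\ge1$ steps of (3) with $y=y_k$, where $\ell_k\to\infty$. Then this controller converges on $\mathcal T(0)$.

*Proof.* Take a run with $d_k\to d$, and let $x'$ be the response from $x(0)$ to the inputs $\beta(y_k)$. Since $u_k-\beta(y_k)\to0$, (4) gives $x-x'\to0$. Then $x'$ belongs to a run of $\beta$ with disturbances $y_k-\Psi x'(s_k)\to d$. Theorem 1 gives $x'\to\tilde x(d)$. ∎

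### B. Speed of Convergence

For Problem 2 we need a finite version of Lemma 2.

**Lemma 3.** Fix a profile $(\sigma,\chi,D)$ and $\eta>0$. There are $C_\eta,c_\eta>0$, independent of $\tau_{\min}$, $T$, and the controller, with the following property. Suppose a controller has time constant $T$ on $\mathcal T(\tau_{\min})$, where $0<(1+T)\tau_{\min}\le c_\eta$. Let $y$ satisfy $\|y-Hu\|\le D$ for all $u\in\mathcal U$. Then, after any finite history, at most $C_\eta(1+T)$ repetitions of $y$ produce an input $u$ with $\|B(u-\beta(y))\|\le\eta$.

*Proof.* Choose $\delta,\theta,W>0$ such that
$$c_0\big(3\delta+\sigma(\theta)+\chi(3\|\Psi\|\delta)\big)\le\eta,\qquad MRe^{-\rho W}\le\delta.$$
Cover $\mathcal U$ by $J$ sets, on each of which $\|B(u-u')\|\le\rho\delta/M$. Let
$$N:=J\big\lceil(W+\tau_{\max}+\theta T)/\tau_{\max}\big\rceil .$$
Then $N\le C_\eta(1+T)$ for a constant $C_\eta$. Set $c_\eta:=\delta/(MbC_\eta)$, so that $MbN\tau_{\min}\le\delta$.

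Repeat $y$ exactly $N$ times. At least $N/J$ of the resulting inputs lie in one set of the cover. Let $\bar u$ be one of them. Hold the inputs in that set for time $\tau_{\max}$, hold all others for time $\tau_{\min}$, and use zero delay. The $N$ inputs occupy an interval $[t',t'']$ of length at least $W+\tau_{\max}+\theta T$. By (4),
$$\|x(t)-X\bar u\|\le MRe^{-\rho W}+\delta+MbN\tau_{\min}\le3\delta\qquad\text{on }[t'+W,t''].$$

Let $d:=y-H\bar u$, and let $k_0$ be the first tick at or after $t'+W$. Then $t''-t_{k_0}\ge\theta T$, and $\|d_k-d\|\le3\|\Psi\|\delta$ from $k_0$ through the last repetition. Continue the run with $d_k=d$. Applying (5) at $t''$ gives
$$\|X\bar u-\tilde x(d)\|\le3\delta+\sigma(\theta)+\chi(3\|\Psi\|\delta).$$
By Lemma 1, $\bar u$ is the required input. ∎

**Theorem 2 (Speed Dichotomy).** Let Assumptions 1 and 2 hold, and fix $\tau_{\max}\in(0,\infty)$ and $\Delta<\infty$.

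(a) Suppose the problem is solvable without a clock. For every $D$ there is a profile $(\sigma,\chi,D)$ for which $\beta$ has time constant $1$ on $\mathcal T(0)$, and hence on every $\mathcal T(\tau_{\min})$.

(b) Suppose it is not. There is $D_0$ such that, for every profile with $D\ge D_0$, there is $c>0$ with the following property. For all $\tau_{\min}\in(0,\tau_{\max}]$, every controller with time constant $T$ on $\mathcal T(\tau_{\min})$ satisfies
$$T\ge\frac{c}{\tau_{\min}}-1.$$

(c) In either case there is $C$ such that, for all $\tau_{\min}\in(0,\tau_{\max}]$, a projected gradient controller has time constant $C/\tau_{\min}$ on $\mathcal T(\tau_{\min})$. Its profile has $\sigma(s)=Ce^{-s}$, $\chi(\nu)=C\nu$, and any $D$.

Part (c) is the known method of waiting for the plant to settle [4]. We prove it to record the dependence on $\tau_{\min}$. Part (b) shows that no controller improves on this order.

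*Proof.* Parts (a) and (b) join segments of runs of $\beta$ by Lemma 4 in the Appendix, where the terms *history*, *segment*, *noise*, and *gap* are defined.

*(a)* By Theorem 1, $\beta$ converges. Let $E(s,\nu)\le R$ be the supremum of $\|x(t)-\tilde x(d)\|$ over runs of $\beta$ in $\mathcal T(0)$, over $\|d\|\le D$ and $k_0$ with $\sup_{k\ge k_0}\|d_k-d\|\le\nu$, and over $t\ge t_{k_0}+s$. By monotonicity,
$$E(s,\nu)\le\max\{E(s,1/s),\,E(1/\nu,\nu)\}.$$
It suffices to prove $E(s,1/s)\to0$. We can then take $\sigma(s)=E(s,1/s)$ and $\chi(\nu)=E(1/\nu,\nu)$, with $\sigma(0)=R$ and $\chi(0)=0$.

Suppose instead that $E(i,1/i)>2\epsilon>0$ for all integers $i\ge1$, and choose a witnessing run for each $i$. Along a subsequence, the nominal disturbances converge to some $d$. For large $i$, run $i$ then has a time $t^{(i)}$ with $\|x(t^{(i)})-\tilde x(d)\|\ge\epsilon$. Its disturbances on $[t^{(i)}-i,t^{(i)}]$ are within $o(1)$ of $d$. Reset $d_k=d$ after $t^{(i)}$, so that the run converges to $\tilde x(d)$.

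The number of ticks in $[t^{(i)}-i+\Delta,t^{(i)}]$ that can be chosen pairwise at least $\Delta+1$ apart tends to infinity. By compactness, two of them have histories within $o(1)$ of each other. They bound a segment $\Sigma_i'$. Along a further subsequence, the starts and ends of these segments converge to one history $\xi$.

Splicing the $\Sigma_i'$ gives a run with $d_k\to d$, whose state must converge to $\tilde x(d)$. By Lemma 4, the ends of the $\Sigma'_i$ also converge to $\tilde x(d)$. Thus $\xi$ is the constant history $\tilde x(d)$.

Now let $\Sigma_i$ extend from the start of $\Sigma_i'$ to a tick after $t^{(i)}$ whose history is within $1/i$ of $\xi$. These segments also have vanishing noise and gaps. Splicing them gives a run with $d_k\to d$ and $\limsup\|x-\tilde x(d)\|\ge\epsilon$, a contradiction.

*(b)* We first construct an oscillation of $\beta$ whose intervals are bounded below. We then force any fast controller to reproduce it.

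Since $\beta$ does not converge, it has a run with $d_k\to d$ and $\|x(t)-\tilde x(d)\|\ge2\epsilon>0$ at arbitrarily late times. The readings of this run form a bounded set $\mathcal Y$. Let
$$D_0:=\|d\|+\sup\{\|y-Hu\|:y\in\mathcal Y,\ u\in\mathcal U\}.$$
Given a profile with $D\ge D_0$, choose $\nu>0$ with $\chi(2\nu)<\epsilon/2$.

The histories of the run have a limit point. The run therefore has segments that contain a time of error at least $2\epsilon$, have arbitrarily small noise, and end arbitrarily close to their start. Splice infinitely many copies of one such segment. By Lemma 4, this gives a run of $\beta$ with readings in $\mathcal Y$ and
$$\limsup\|d_k^\circ-d\|\le\nu,\qquad\limsup\|x^\circ(t)-\tilde x(d)\|\ge\epsilon. \tag{8}$$
Its intervals take finitely many values. Let $h>0$ be the smallest.

Choose $\delta\in(0,\epsilon/4)$ with $3\|\Psi\|\delta<\nu$, and apply Lemma 3 with $\eta=\rho\delta/M$. Choose $c\in(0,c_\eta]$ so small that $\omega:=C_\eta c$ satisfies
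$$\omega\le h,\qquad V\omega\le\delta,\qquad 2Mb\,\omega\le\delta(1-e^{-\rho h}).$$
None of these choices depends on $\tau_{\min}$ or on the controller.

Suppose a controller has time constant $T$ on $\mathcal T(\tau_{\min})$ with $(1+T)\tau_{\min}\le c$. By Lemma 3 we can expand the run in (8) with $\eta_k=\eta$ and $\omega_k=N_k\tau_{\min}\le\omega$. The expanded run lies in $\mathcal T(\tau_{\min})$. Its bursts start at least $h$ apart, so (4) and (6) give
$$\|x(t)-x^\circ(t)\|\le\frac{M\eta}{\rho}+\frac{2Mb\,\omega}{1-e^{-\rho h}}\le2\delta .$$
By (7) and (8), its disturbances are eventually within $2\nu$ of $d$. Then (5) gives $\limsup\|x-\tilde x(d)\|\le\chi(2\nu)<\epsilon/2$. But (8) shows that this limit superior is at least $\epsilon-2\delta>\epsilon/2$. Hence $(1+T)\tau_{\min}>c$.

*(c)* Let $L:=L_f+\|H\|^2L_g$ and $N:=\lceil(W+\Delta)/\tau_{\min}\rceil$, with $W>0$ chosen below. Hold the input $z_j$ on $[t_{jN},t_{(j+1)N})$, where $z_0\in\mathcal U$ and $z_{j+1}$ is one step of (3) from $z_j$ with $\gamma=1/L$ and $y=y_{(j+1)N}$. This sample is taken at least $W$ after $z_j$ is applied.

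Let $a_j:=\|z_j-\tilde u(d)\|$, $a_j':=\|x(t_{jN})-\tilde x(d)\|$, and $\delta:=Me^{-\rho W}$. With the reading $Hz_j+d$, the step would contract toward $\tilde u(d)$ by the factor $q=1-\mu/L$. Therefore, for $j\ge j_0:=\lceil k_0/N\rceil$,
$$a_{j+1}\le qa_j+\frac{\|H\|L_g}{L}\Big(\|\Psi\|\delta\,(a_j'+\|X\|a_j)+\nu\Big),\qquad a_{j+1}'\le\|X\|a_j+\delta\,(a_j'+\|X\|a_j).$$
As $\delta\to0$, the non-negative coefficient matrix tends to a triangular matrix with spectral radius $q$. Fix $W$ so that its spectral radius is below one. Since $a_{j_0}$ and $a'_{j_0}$ are bounded by the diameters of $\mathcal U$ and $\mathcal R$,
$$a_j+a_j'\le C'(\bar q^{\,j-j_0}+\nu),$$
where $C'$ and $\bar q\in(0,1)$ are independent of $\tau_{\min}$, $d$, and the run.

For $t\in[t_{jN},t_{(j+1)N}]$, the state error is at most $\|X\|a_j+M(a_j'+\|X\|a_j)$, and $j-j_0\ge(t-t_{k_0})/(N\tau_{\max})-2$. Before $t_{j_0N}$ the error is at most $R$. Finally, $N\tau_{\max}\le(W+\Delta+\tau_{\max})\tau_{\max}/\tau_{\min}$, which gives (5). ∎

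**Remark 2.** Part (a) also gives robustness to model errors over unbounded horizons. Errors of small size $\iota$ in $A$, $B$, and $\Psi$ change the response to any input in $\mathcal U$ by $O(\iota)$, uniformly in time. The perturbed loop thus has the readings of a nominal run with $\nu$ increased by $O(\iota)$, and its state is within $O(\iota)$ of the state of that run.

### C. Explicit Criteria

For $d\in\mathbb R^p$, define
$$\mathcal F_d(S):=\beta(\Psi\mathcal R(S)+d),\qquad S_0:=\mathcal U,\qquad S_{j+1}:=\mathcal F_d(S_j).$$
The map $\mathcal F_d$ preserves inclusions, so the compact sets $S_j$ decrease to a set $S_\infty(d)$. By (2), this set contains $\tilde u(d)$. The maps $\mathcal R(\cdot)$ and $\mathcal F_d$ are Lipschitz in the Hausdorff metric, so $\mathcal F_d(S_\infty(d))=S_\infty(d)$.

**Theorem 3 (Set Criterion).** Let Assumptions 1 and 2 hold, and let $\Delta=\infty$. For any $\tau_{\max}\in(0,\infty)$, the problem is solvable without a clock if and only if $S_\infty(d)=\{\tilde u(d)\}$ for every $d$.

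*Proof.* Suppose the condition holds, and take a run of $\beta$ with $d_k\to d$. If $\mathrm{dist}(u_k,S_j)\to0$, then (4) gives $\mathrm{dist}(x(t),\mathcal R(S_j))\to0$. Since $s_k\to\infty$, it follows that $\mathrm{dist}(u_k,S_{j+1})\to0$. By induction this holds for every $j$. Hence $u_k\to\tilde u(d)$ and $x\to\tilde x(d)$.

Conversely, suppose $S=S_\infty(d)$ has more than one point. Since $S=\mathcal F_d(S)$, so does $\mathcal R(S)$. We build an input in stages of duration at least one. In stage $j$, use a step function with values in $S$ that brings the state within $1/j$ of every point of $\mathcal R(S)$. To do so, visit the points of a fine finite net in turn. This is possible because $e^{At}\to0$ and $S$-valued step functions approximate $S$-valued measurable functions in $L^1$ on bounded intervals. Place ticks at the switching times, adding more so that no interval exceeds $\tau_{\max}$.

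Each input value has the form $\beta(\Psi\xi+d)$ with $\xi\in\mathcal R(S)$. Give its tick the reading $\Psi\xi+d$. In the first stage take $s_k=t_k$. In stage $j+1$, take $s_k$ in stage $j$ with $\|x(s_k)-\xi\|\le1/j$. This is a run of $\beta$ with $d_k\to d$, and its state accumulates at every point of $\mathcal R(S)$. By Theorem 1, no controller converges. ∎

For the quadratic cost, let
$$K:=Q_u^{-1}H^\top Q_y,\qquad G(t):=K\Psi e^{At}B,\qquad\Lambda(h):=e^{Ah}-(I-e^{Ah})XK\Psi .$$
Then $\int_0^\infty G=KH$, and $\beta(y)$ is the projection of $-K(y-\hat y)$ onto $\mathcal U$ in the $Q_u$-norm.

**Corollary 2.** Let the cost be quadratic, with $0\in\mathrm{int}\,\mathcal U$.

(a) For any $\Delta$, solvability without a clock requires $\mathrm{spr}\,\Lambda(h)\le1$ for all $h\in(0,\tau_{\max}]$.

(b) For $\Delta=\infty$, it requires $H^\top Q_yH\prec Q_u$.

(c) Let $\Delta=\infty$, let $\mathcal U$ be a box, and let $Q_u$ be diagonal. Then $\mathrm{spr}\int_0^\infty|G(t)|\,dt<1$ is sufficient for solvability. It is also necessary if $m=1$ or if $G(t)$ is entrywise non-negative for all $t$.

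*Proof.* For the necessity claims take $d=\hat y$, so that $\tilde u(d)=0$.

(a) Suppose $\mathrm{spr}\,\Lambda(h)>1$. The matrix $\Lambda(h)$ agrees with $e^{Ah}$ modulo the controllable subspace. That subspace therefore contains a vector $\xi$ with $\Lambda(h)^k\xi$ unbounded, and small multiples of $\xi$ lie in $\mathcal R$. With period $h$ and zero delay, a run of $\beta$ obeys $x(t_{k+1})=\Lambda(h)x(t_k)$ while $\|x(t_k)\|\le\epsilon$, for some $\epsilon>0$. Starting from $\delta\xi$, it leaves this ball at a time that tends to infinity as $\delta\to0$. Solvability for any $\Delta$ implies solvability for $\Delta=0$, so this contradicts Theorem 2(a).

(b) Otherwise $KH$ has a real eigenvector $e$ with eigenvalue at least one. Scale $e$ so that the segment $S=[-e,e]$ lies in $\mathcal U$. Constant inputs show that $\mathcal F_d(S)\supset S$. Hence $S\subset S_\infty(d)$, and Theorem 3 applies.

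(c) Here the projection saturates each coordinate separately. If $w(S)$ is the vector of coordinate widths of $S$, then $w(\mathcal F_d(S))\le\big(\int|G|\big)w(S)$ for every $d$. This proves sufficiency. If $G\ge0$, then $\int|G|=KH$, and necessity follows from (b). If $m=1$ and $\int|G|\ge1$, then $\mathcal F_d(S)\supset S$ for each interval $S=[-\eta,\eta]\subset\mathcal U$. ∎

**Remark 3.** An interior optimum has output $\tilde y$ with $\tilde y-\hat y=(I+HK)^{-1}(d-\hat y)$. By (b), solvability for $\Delta=\infty$ requires the optimum to leave more than half of any nonzero offset $d-\hat y$ uncorrected, in the $Q_y$-norm.

### D. The Smallest Achievable Ball

We solve Problem 3 for one input. The *radius* of a controller is the supremum of $\limsup_k|u_k-\tilde u(d)|$ over all $d$ and all runs in $\mathcal T(0)$ with $d_k\to d$. Let $r^*$ be the infimum of the radii of all controllers.

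**Theorem 4 (Minimax Radius).** Let Assumption 1 hold, let the cost be quadratic, and let $m=1$, $\mathcal U=[-U,U]$ with $U>0$, and $\Delta=\infty$. Set $\kappa:=KH$ and $\lambda:=\int_0^\infty|G(t)|\,dt$. If $\lambda\le1$, then $r^*=0$. If $\lambda>1$, then
$$r^*=U\min\Big\{\frac{\lambda-1}{\lambda+\kappa},\ \frac{\lambda+\kappa}{\lambda+3\kappa+2}\Big\}. \tag{9}$$
Moreover, each radius below this value is already unachievable for some finite $\Delta$.

*Proof.* We give a controller for each term in (9) and then prove the lower bound. Write $v(y):=-K(y-\hat y)$, $v_k:=v(y_k)$, and $c:=v(d)$. Then $0\le\kappa\le\lambda$ and
$$\beta(y)=\mathrm{sat}_U(v(y)),\qquad\tilde u(d)=\mathrm{sat}_U\Big(\frac{c}{1+\kappa}\Big).$$
For a given $\epsilon\in[0,U)$, put $a:=U-\epsilon$ and $w:=(1+\kappa)\epsilon$.

*Step 1: Regularization.* For $\lambda'>\max\{\lambda,1\}$, let $u_k=\mathrm{sat}_U(v_k/\lambda')$. This is the frozen-sample controller for the weight $\lambda'Q_u$. By Corollary 2(c) and Theorem 1, $u_k\to\mathrm{sat}_U(c/(\lambda'+\kappa))$. The distance from this limit to $\tilde u(d)$ is largest at $|c|=(1+\kappa)U$, where it equals $U(\lambda'-1)/(\lambda'+\kappa)$. Letting $\lambda'$ decrease gives the first term of (9) and settles the case $\lambda\le1$.

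*Step 2: Hysteresis.* Let $\epsilon=U(\lambda+\kappa)/(\lambda+3\kappa+2)$, so that $(\lambda+\kappa)a=2w$. Use the saturated play operator [16]
$$u_k=\mathrm{sat}_a\big(\Pi_{[v_k-w,\,v_k+w]}[u_{k-1}]\big),\qquad u_{-1}=0.$$
Let $u_-$ and $u_+$ be the lower and upper limits of $u_k$. We claim that
$$u_-\ge a\quad\text{or}\quad(1+\kappa)u_-\ge c-w. \tag{10}$$

If $u_-=u_+$, then $v_k\to c-\kappa u_-$. The bound $u_k\ge\min\{a,v_k-w\}$ then gives (10).

If $u_-<u_+$, then $u_k\to u_-$ along a sequence of ticks at which the input strictly decreases. At such ticks $u_k\ge v_k+w$. The positive and negative parts of $G$ have integrals $(\lambda+\kappa)/2$ and $(\lambda-\kappa)/2$, so
$$u_--w\ge\liminf v_k\ge c-\kappa u_--\frac{\lambda+\kappa}{2}(u_+-u_-)\ge c-\kappa u_--2w.$$
This again gives (10).

Together with $u_-\ge-U$, (10) implies $u_-\ge\tilde u(d)-\epsilon$. By symmetry, $u_+\le\tilde u(d)+\epsilon$.

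*Step 3: Lower bound.* Let $\lambda>1$, and let $\epsilon\ge0$ be less than the right side of (9). This means
$$(\lambda-1)a>w,\qquad(\lambda+\kappa)a>2w.$$
Since $K\ne0$, we can choose $d$ so that $c$ is positive and slightly below $(\lambda-1)a-w$. The second inequality and $\epsilon<U$ then give $a+\tilde u(d)>\epsilon$. Because $\lambda a>c+a+w$, there are $\eta\in(0,a)$ and $P>0$ with
$$a-\eta+\tilde u(d)>\epsilon,\qquad(a-\eta)\int_0^P|G|-U\int_P^\infty|G|>c+a+w. \tag{11}$$

Suppose a controller has radius at most $\epsilon$ for some $\Delta\ge3P$. Call a reading *high* if $v(y)\ge a+w$ and *low* if $v(y)\le-a-w$. By Lemma 2, if $y$ is repeated after any history, then each limit point $\bar u$ of the inputs satisfies
$$\Big|\bar u-\mathrm{sat}_U\Big(\frac{v(y)+\kappa\bar u}{1+\kappa}\Big)\Big|\le\epsilon .$$
For a high reading this gives $\bar u\ge\min\{a,v(y)-w\}=a$. For a low reading it gives $\bar u\le-a$. A finite burst of arbitrarily short duration can therefore force either $u\ge a-\eta$ or $u\le-a+\eta$.

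Divide a window $[t-P,t]$ into finitely many pieces of length at most $\tau_{\max}$, on each of which the analytic function $G(t-\cdot)$ keeps its sign. Start each piece with a burst that gives $u$ the opposite sign and magnitude at least $a-\eta$. We have
$$v(\Psi x(t)+d)=c-\int_0^PG(s)u(t-s)\,ds-K\Psi e^{AP}x(t-P).$$
The last term has magnitude at most $U\int_P^\infty|G|$, because $x(t-P)\in\mathcal R$. By (11), the true output $\Psi x(t)+d$ is high if the bursts are short enough. With all signs reversed, it is low.

Let a stage consist of one window of each kind. In the first stage, use arbitrary high and low readings. In each later stage, use the two true outputs produced in the preceding stage. The delays are at most $3P$, and $d_k=d$ after the first stage. Every stage holds an input $u_k\le-a+\eta$. By (11), $\limsup|u_k-\tilde u(d)|>\epsilon$, a contradiction. ∎

**Remark 4.** The first term of (9) is the minimum exactly when $\lambda\le\kappa+2$. This includes every case with $G\ge0$. In that range, no controller improves on the best regularization, the remedy proposed in [6], [7]. For $\lambda>\kappa+2$, the hysteresis controller is optimal.

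## VI. Numerical Example

The example in [1] has $A=-3(I-Z)$, where $Z$ is the $4\times4$ lower shift matrix. Its other data are $B=(3,0,0,0)^\top$, $\Psi=I$, $Q_u=0.08$, $Q_y=0.3I$, $\mathcal U=[-5,5]$, and $\tau_{\max}=0.2$. Thus $X=H=\mathbf 1$ and $K=3.75\cdot\mathbf 1^\top$, where $\mathbf 1$ is the vector of ones.

At $h=0.2$, the matrix determinant lemma gives
$$\frac{\det(I+\Lambda(h))}{\det(I+e^{Ah})}=1-3.75\cdot\mathbf 1^\top\tanh\big(0.3(I-Z)\big)\mathbf 1 .$$
Since $Z^4=0$,
$$\mathbf 1^\top\tanh\big(0.3(I-Z)\big)\mathbf 1=\sum_{j=0}^3(4-j)\frac{(-0.3)^j}{j!}\tanh^{(j)}(0.3)\approx0.2998 .$$
The ratio of determinants is about $-0.124$, so $\Lambda(0.2)$ has a real eigenvalue below $-1$.

By Corollary 2(a), no controller solves this example without a clock, even with zero delay. By Theorem 2, for any finite $\Delta$ the best time constant is of order $1/\tau_{\min}$ as $\tau_{\min}\to0$. Here $G\ge0$ and $\lambda=\kappa=15$, so Theorem 4 gives $r^*=7/3$ for $\Delta=\infty$. These conclusions are consistent with the simulations in [1], which use $\tau_{\min}=0.15$.

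## VII. Conclusion

For stable linear plants and the convex costs considered here, the frozen-sample controller decides whether deterministic feedback optimization needs a clock. When it fails and delays are bounded, waiting for the plant to settle achieves the optimal order in $\tau_{\min}$. For one input, a quadratic cost, and unbounded delays, we also found the exact error caused by having no clock. The multi-input radius, nonlinear plants, and randomized controllers facing a timing fixed in advance are not settled here.

## Appendix: Splicing of Runs

Let $\Delta<\infty$ and fix $d$. The *history* at a tick $t_k\ge\Delta$ is the function $s\mapsto x(t_k+s)$ on $[-\Delta,0]$. Histories are $V$-Lipschitz and take values in $\mathcal R$. By the Arzelà–Ascoli theorem, they lie in a set that is compact in the supremum norm.

A *segment* is the part of a run of $\beta$ in $\mathcal T(0)$ between two ticks $t_k\ge\Delta$ and $t_l\ge t_k+\Delta+1$. Its *start* and *end* are the histories at these ticks. Its *noise* is $\max_{k\le j<l}\|d_j-d\|$. In a sequence of segments, a *gap* is the distance from the end of one segment to the start of the next.

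**Lemma 4.** Let $\Sigma_1,\Sigma_2,\dots$ be segments with noises $\nu_i$ and gaps $\zeta_i$. Follow the run containing $\Sigma_1$ to the end of $\Sigma_1$. Then replay the intervals, delays, and readings of $\Sigma_2,\Sigma_3,\dots$ in order. The result is a run of $\beta$ in $\mathcal T(0)$.

Let $x$ be its state, let $\hat x$ be the concatenation of the segments' original states, and let $C_0:=M/(1-e^{-\rho})$. Then
$$\limsup\|x(t)-\hat x(t)\|\le C_0\limsup\zeta_i,$$
$$\limsup\|d_k-d\|\le\limsup\nu_i+\|\Psi\|(C_0+1)\limsup\zeta_i .$$

*Proof.* The timing is admissible because each segment lasts at least one time unit and keeps its intervals and delays. Since $\beta$ is memoryless, the replayed readings produce the original inputs. Thus $e=x-\hat x$ obeys $\dot e=Ae$, apart from jumps of size at most $\zeta_i$ that occur at least one time unit apart. Summing their decaying effects gives the first bound.

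A sample used in $\Sigma_{i+1}$ is taken either during $\Sigma_{i+1}$ or in the last $\Delta$ time units of $\Sigma_i$. At that time, $\hat x$ is within $\zeta_i$ of the state that originally produced the reading. Hence
$$\|d_k-d\|\le\nu_{i+1}+\|\Psi\|(\zeta_i+\|e(s_k)\|),$$
which gives the second bound. ∎
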